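\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal F}
\newcommand{\VC}{\operatorname{VCdim}}
\title{A Short Proof of the Quadratic VC Lower Bound for\\
Autoregressive Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An autoregressive linear threshold function (LTF) extends a binary string
by repeatedly thresholding a fixed weighted sum of its last $d$ bits, and
answers with the $T$-th new bit. Doron-Arad, Mehalel, and Mossel proved
that this class has VC dimension $\Omega(d^2)$ whenever $T\ge d^2$, which
matches the counting upper bound. We give a short, self-contained proof of
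their theorem, with better constants. The labels are decoded into a
write-once register whose number of ones determines where to write next.
Two additional ones, which only inhibit the decoder, allow a single LTF to
run it.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A rule that can express little in one application may express much more
when it is fed its own output. Language models work in this way, since
each token they produce becomes part of their next input. Joshi et
al.~\cite{joshi2025} proposed a learning model for such computations, in
which the learner sees either all generated tokens (\emph{chain-of-thought
supervision}) or only the last one (\emph{end-to-end supervision}).

Their basic example is the class of \emph{linear threshold functions}
(LTFs). Let $d,T\ge1$ be integers. A weight vector $w\in\mathbb Q^d$
extends an input $x=(z_{1-d},\ldots,z_0)\in\{0,1\}^d$ by the recurrence
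\begin{equation}\label{eq:model}
 z_t=\mathbf 1\left\{\sum_{\ell=1}^d w_\ell z_{t-\ell}\ge1\right\}
 \qquad(t\ge1).
\end{equation}
Put $f_w^T(x)=z_T$ and $\F_{d,T}=\{f_w^T:w\in\mathbb Q^d\}$. A set of
inputs is \emph{shattered} if each of its binary labelings agrees with some
member of $\F_{d,T}$. The largest size of such a set is the VC dimension
$\VC(\F_{d,T})$, which governs the number of examples needed under
end-to-end supervision~\cite{blumer1989}.

A single step has VC dimension $d$. There are only $2^{O(d^2)}$ LTFs on the
cube~\cite{cover1965}, so no number of steps gives more than $O(d^2)$. The
correct order was asked for in~\cite{joshi2025,hanneke2026,doron2026online}.
Doron-Arad, Mehalel, and Mossel~\cite[Theorem~1]{doron2026vc} settled the
question by proving that $\VC(\F_{d,T})\ge d^2/3024^2$ for all $d\ge1$ and
$T\ge d^2$.

\paragraph{Our results.}
We give a simpler proof of that theorem, in the following slightly stronger
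form.

\begin{theorem}\label{thm:main}
If $d$ and $T$ are positive integers and $T\ge d^2/108$, then
$\VC(\F_{d,T})\ge d^2/230^2$.
\end{theorem}

The proof uses no external results, and its weights are integers of $O(d)$
bits. The proof in~\cite{doron2026vc} maintains a moving pointer,
interleaves four groups of bits at residues with distinct differences
modulo $63$, and stores three of the groups twice so that unwanted terms
cancel in pairs. Ours needs none of these devices. We do not treat the
separate theorem of~\cite{doron2026vc} on stochastic generators.

\paragraph{Further related work.}
Hiding many labels in one weight and extracting them digit by digit is a
standard method for VC lower bounds; see~\cite{bartlett2019}. Magen, Joshi,
and Vardi~\cite{magen2026} use Sidon sets to simulate any threshold circuit
by one autoregressive LTF. Their window length is quadratic in the number
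of gates, whereas Theorem~\ref{thm:main} calls for a simulation with linear
overhead. Recurrences of the form~\eqref{eq:model} also have an older
literature, under the name \emph{neuronal recurrence equations}, which
studies their periods~\cite{cosnard1992}.

\subsection{Overview of the techniques}\label{sec:overview}

We keep the three-step plan of~\cite{doron2026vc}. The labels form an
$m\times m$ matrix with $m=\Theta(d)$, each row is stored in one weight,
and a test bit extracts one entry of the selected row per round. Each round
is then written as a block of $O(m)$ bits generated by one LTF. Finally,
the inputs are shifted windows of the resulting string. The simplifications
are in the first two steps.

\paragraph{Decoding a row with shared weights.}
We design the decoder from the outset as a network in which the weight
between two cells depends only on their displacement. Entry $s$ of the row
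is recorded by turning on cell $2s-g$, where $g$ is the test bit. Just
before this, the register contains exactly $s$ ones, so the address $2s-g$
is itself a weighted sum, and no pointer is needed. The test reads the sign
of a remainder, as in non-restoring division. All cells must give the same
weight to their own previous value, but this weight does not have to be
cancelled: it keeps the register's ones in place, and the remainder
overrides it at the test cell.

\paragraph{Running the network with one LTF.}
An LTF with window $p$ is already a network of this kind, on a ring of $p$
cells whose thresholds all equal $1$. It remains to raise some thresholds
and keep the unused cells off, and both tasks need only negative weights.
We place two permanent ones, the \emph{anchors}, at opposite points of the
ring. The first sets the thresholds of the decoder and silences the unused
cells near it, and each anchor silences the neighborhood of the other. A
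permanent one that supplies biases, and large negative weights that erase
unwanted ones, both appear in~\cite{doron2026vc}. Our spacing of the decoder
and the anchors is a three-point case of the distinct-differences idea
of~\cite{doron2026vc,magen2026}.

\paragraph{Fixing the inputs.}
This step follows~\cite{doron2026vc}. We make the first round independent
of the labels, so an input may end anywhere within it. We choose its end so
that step $T$ lands on the cell holding the requested label.

\paragraph{Organization.}
Sections~\ref{sec:decode}, \ref{sec:single}, and~\ref{sec:inputs} carry out
these steps with one lemma each. Theorem~\ref{thm:main} is deduced at the
end of Section~\ref{sec:inputs}.

\section{Decoding a Row with Shared Weights}\label{sec:decode}

A \emph{network of width $n$} consists of
\begin{itemize}
\item a finite set of \emph{cells} $A\subset\mathbb Z$ with $0\in A$ and
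      $\max A-\min A<n$;
\item integer \emph{weights} $c_\ell$ for $|\ell|<n$, with $c_0\ge1$;
\item integer \emph{thresholds} $\tau_j\ge1$ for $j\in A$.
\end{itemize}
Its \emph{state} is the set $S\subseteq A$ of cells that are on, that is,
hold the bit $1$. To \emph{update} cell $j$ is to replace its bit by
\begin{equation}\label{eq:update}
 \mathbf 1\Bigl\{\sum_{k\in S}c_{k-j}\ge\tau_j\Bigr\}.
\end{equation}
We call this sum the \emph{score} of $j$. A \emph{sweep} updates the cells
one at a time in decreasing order, always using the current state.

Fix $m\ge2$ and $\lambda\in\{0,1\}^{m\times m}$, and let
$[m]=\{1,\ldots,m\}$. Our \emph{decoder} is a network of width $6m$. Its
cells are the \emph{register} $R=\{1-m,\ldots,2m\}$ and the \emph{test
cell} $5m$. Row $i\in[m]$ corresponds to the increasing sequence of
register cells
\[
 \pi_i(0)=1-i,\qquad \pi_i(s)=2s-\lambda_{i,s}\quad(s\in[m]).
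\]
Let $H=18m^2$, and give each register cell a value by
\begin{equation}\label{eq:values}
 v_j=H(-2)^{2m-j}\quad(1\le j\le2m),\qquad
 v_{1-i}=-\sum_{s=1}^m v_{\pi_i(s)}\quad(i\in[m]).
\end{equation}
The weights and thresholds are
\begin{equation}\label{eq:decoder}
 c_\ell=\begin{cases}
  v_{5m+\ell},&-6m<\ell\le-3m,\\
  2,&-3m<\ell<0,\\
  H,&\ell=0,\\
  -6m,&0<\ell<3m,\\
  -1,&3m\le\ell<6m,
 \end{cases}
 \qquad\qquad
 \tau_j=\begin{cases}
  \max\{j,1\},&j\in R,\\
  1,&j=5m.
 \end{cases}
\end{equation}
Two register cells are less than $3m$ apart, and each is at distance at
least $3m$ from the test cell. Hence, if $g$ is the bit in the test cell
and $X=S\cap R$, the scores are
\begin{align}
 &Hg+\sum_{k\in X}v_k
  &&\text{at the test cell},\label{eq:test}\\
 &H\cdot\ind{j\in X}+2\,|\{k\in X:k<j\}|-6m\,|\{k\in X:k>j\}|-g
  &&\text{at }j\in R.\label{eq:register}
\end{align}
Figure~\ref{fig:example} shows a run.

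\begin{figure}[ht]
\centering
\begin{tabular}{l|cc|ccc|cc|cc|cc}
 &\multicolumn{2}{c|}{test}&\multicolumn{9}{c}{register cells}\\
 &$\sum_{k\in X}v_k$&$g$&$-2$&$-1$&$0$&$1$&$2$&$3$&$4$&$5$&$6$\\ \hline
 start  &     &   &0&1&0&0&0&0&0&0&0\\
 sweep 1&$-9H$&$0$&0&1&0&0&\textbf{1}&0&0&0&0\\
 sweep 2&$7H$ &$1$&0&1&0&0&1&\textbf{1}&0&0&0\\
 sweep 3&$-H$ &$0$&0&1&0&0&1&1&0&0&\textbf{1}
\end{tabular}
\caption{Decoding the row $(0,1,0)$ with $m=3$ and $i=2$, so that
$v_{-1}=-(v_2+v_3+v_6)=-9H$. In sweep $s$, the test cell reads the sum
shown and takes the value $g$. Then cell $2s-g$ turns on.}
\label{fig:example}
\end{figure}

\begin{lemma}\label{lem:decode}
Let $i,s\in[m]$, and start the decoder in the state $\{1-i\}$. After sweep
$s$ we have $g=\lambda_{i,s}$ and $X=\{\pi_i(0),\ldots,\pi_i(s)\}$. From
then on, cell $2s-1$ always holds $\lambda_{i,s}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:register}, a register cell that is on has score at least
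$H-6m(3m-1)-1\ge2m$, so it stays on. A register cell that is off and lies
below a member of $X$ has score at most $2(3m-1)-6m<0$, so it stays off.
Therefore,
\begin{equation}\label{eq:frozen}
 \text{once $k\in X$, no register cell $j\le k$ changes again.}
\end{equation}

We use induction on $s$. Before sweep $s$, the set
$X=\{\pi_i(0),\ldots,\pi_i(s-1)\}$ consists of $s$ cells, all below $2s-1$.
The test cell is updated first, and~\eqref{eq:values} gives
\[
 \sum_{k\in X}v_k=-H\sum_{u=s}^m(-2)^{2m-\pi_i(u)}.
\]
The exponents are nonnegative and strictly decreasing. Thus the last sum is
a nonzero integer with the sign of its first term, and that term is
negative exactly when $\lambda_{i,s}=1$. Whatever the old test bit, the
score~\eqref{eq:test} is then at least $H$ if $\lambda_{i,s}=1$ and at most
$0$ otherwise. So $g$ becomes $\lambda_{i,s}$.

The sweep now descends through the register. Until a new cell turns on,
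every register cell $j\ge2s-1$ has threshold $j$ and score $2s-g=\pi_i(s)$.
Hence the cells above $\pi_i(s)$ stay off and $\pi_i(s)$ turns on. Nothing
below it changes, by~\eqref{eq:frozen}, and the induction is complete. Cell
$2s-1$ now holds $\lambda_{i,s}$. Since $2s-1\le\pi_i(s)$, it keeps this
bit forever by~\eqref{eq:frozen}.
\end{proof}

\section{Running the Network with One LTF}\label{sec:single}

Consider any network $(A,c,\tau)$ of width $n$, and note that
$A\subset(-n,n)$. Put $p=18n$, and call the integers $3n$ and $12n$ the
\emph{anchors}. The \emph{block} $E(S)\in\{0,1\}^p$ of a state $S$ lists
the indicator of $S\cup\{3n,12n\}$ at the cells
\begin{equation}\label{eq:ring}
 16n-1,\ 16n-2,\ \ldots,\ -2n,
\end{equation}
in this order. Thus cell $j$ occupies position $16n-j$ of the block.

\begin{lemma}\label{lem:single}
For every network of width $n$ there is $w\in\mathbb Z^p$ with the
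following property. If a sweep takes the state $S$ to $S'$, then the first
$p$ bits that~\eqref{eq:model}, with $d=p$, generates from the input $E(S)$
form $E(S')$.
\end{lemma}

\begin{proof}
Index $w$ modulo $p$, and view the cells~\eqref{eq:ring} as a ring. When
the LTF generates the new bit of cell $j$, its window contains the new bits
of the cells $k>j$, at lag $k-j$, and the old bits of the cells $k\le j$,
at lag $p+k-j$. In both cases the current bit of $k$ has weight $w_{k-j}$.
So generating a block is the same as sweeping the ring by the
rule~\eqref{eq:update}, with weights $w$ and all thresholds equal to $1$.

Let $M=\sum_{|\ell|<n}|c_\ell|$, and define
\begin{equation}\label{eq:weights}
\begin{aligned}
 w_\ell&=c_\ell&&(|\ell|<n),\\
 w_{3n-j}&=\begin{cases}1-\tau_j,&j\in A,\\-M,&j\notin A,\end{cases}
   &&(|j|<2n),\\
 w_{9n+e}&=-M&&(0<|e|<n).
\end{aligned}
\end{equation}
The remaining weights are zero. The three lines use indices in $(-n,n)$,
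$(n,5n)$, and $(8n,10n)$, which are disjoint modulo $18n$. Only the first
line contains positive weights.

Suppose that the cells currently on are the two anchors and a set
$Y\subseteq A$, as is true at the start of the sweep, and that cell $j$ is
updated next.

\emph{Case 1: $j\in A$.}
The anchor $3n$ contributes $1-\tau_j$. The anchor $12n$ contributes zero,
since $12n-j\in(11n,13n)$. The score is therefore
$1-\tau_j+\sum_{k\in Y}c_{k-j}$, so $j$ receives the same bit as it does in
the network.

\emph{Case 2: $j$ is an anchor.}
The other anchor contributes $w_{9n}=0$. Each $k\in Y$ contributes zero
too, because modulo $18n$ we have $k-3n\in(14n,16n)$ and $k-12n\in(5n,7n)$.
The score is $c_0\ge1$, so $j$ stays on.

\emph{Case 3: $j$ is any other cell.}
Different cells use different weights, so the positive contributions total
at most $M$. If there is such a contribution, then $j$ is at ring distance
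less than $n$ from $Y$ or from an anchor. If $j$ is this close to $Y$, then
$|j|<2n$, and the anchor $3n$ contributes $-M$. If $j$ is this close to an
anchor, then the opposite anchor contributes $-M$. Hence the score is at
most $0$, and $j$ stays off.

Each update thus preserves our supposition, and the cells of $A$ change
exactly as in a sweep of the network.
\end{proof}

\section{Fixing the Inputs}\label{sec:inputs}

We return to the decoder, for which $n=6m$ and $p=108m$. Let $d\ge p$. For
each $i\in[m]$, form the string
\begin{equation}\label{eq:start}
 (y^i_{1-d},\ldots,y^i_p)=0^{d-p}\,E(\{1-i\})\,E(\{1-i,2\}).
\end{equation}
For $2\le s\le m$, let $r_s\in\{0,\ldots,p-1\}$ satisfy
\begin{equation}\label{eq:shift}
 T+r_s\equiv16n-(2s-1)\pmod p,
\end{equation}
and define the input $x^{i,s}=(y^i_{r_s+1-d},\ldots,y^i_{r_s})$. No labels
enter these definitions.

\begin{lemma}\label{lem:inputs}
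If $m\ge2$, $d\ge p$, and $T\ge mp$, then the inputs $x^{i,s}$ with
$i\in[m]$ and $2\le s\le m$ form a set of size $m(m-1)$ that $\F_{d,T}$
shatters.
\end{lemma}

\begin{proof}
Choose any bits $\lambda_{i,s}$ for these pairs $(i,s)$, and complete the
matrix by setting $\lambda_{i,1}=0$ for all $i$. Apply
Lemma~\ref{lem:single} to the decoder of $\lambda$, and extend the
resulting vector $(w_1,\ldots,w_p)$ by zeros to $w\in\mathbb Z^d$.

Fix $i$, and let $S_q$ be the state reached from $S_0=\{1-i\}$ after $q$
sweeps. By Lemma~\ref{lem:single}, the sequence
\[
 (z_t)_{t\ge1-d}=0^{d-p}\,E(S_0)\,E(S_1)\,E(S_2)\cdots
\]
satisfies~\eqref{eq:model}. Here $E(S_q)$ occupies the times
$(q-1)p+1,\ldots,qp$. Since $\lambda_{i,1}=0$, Lemma~\ref{lem:decode} gives
$S_1=\{1-i,2\}$, so the sequence begins with the string~\eqref{eq:start}.
Thus $x^{i,s}$ is the window of $z$ that ends at time $r_s$. The recurrence
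is the same at every time, so
\[
 f_w^T(x^{i,s})=z_{T+r_s}.
\]
By~\eqref{eq:shift} and $T\ge mp$, this is the bit of cell $2s-1$ in a
block $E(S_q)$ with $q\ge m$. It equals $\lambda_{i,s}$ by
Lemma~\ref{lem:decode}. The same $w$ serves all pairs $(i,s)$, so every
choice of bits is realized. In particular, the inputs are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d<216$, it suffices to shatter one input. The all-ones input receives
the label $0$ from $w=0$ and the label $1$ from $w=(1,0,\ldots,0)$.

Otherwise, let $m=\lfloor d/108\rfloor\ge2$. Then $p=108m\le d$ and
$mp\le d^2/108\le T$, so Lemma~\ref{lem:inputs} gives
\[
 \VC(\F_{d,T})\ge m(m-1)\ge\frac29(m+1)^2
 \ge\frac29\cdot\frac{d^2}{108^2}\ge\frac{d^2}{230^2}.
\]
Finally, $|c_\ell|\le H4^m$ by~\eqref{eq:values} and~\eqref{eq:decoder}.
The weights~\eqref{eq:weights} are therefore integers of absolute value at
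most $12mH4^m$, and so have $O(d)$ bits.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bartlett2019}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
neural networks.
\emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem{blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{cosnard1992}
M.~Cosnard, M.~Tchuente, and G.~Tindo.
Sequences generated by neuronal automata with memory.
\emph{Complex Systems}, 6:13--20, 1992.

\bibitem{cover1965}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities
with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334, 1965.

\bibitem{doron2026online}
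I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
A theory of online learning with autoregressive chain-of-thought reasoning.
arXiv:2605.06819, 2026.

\bibitem{doron2026vc}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
On the VC dimension of autoregressive linear threshold functions.
arXiv:2610.36970, 2026.

\bibitem{hanneke2026}
S.~Hanneke, I.~Mehalel, and S.~Moran.
Sample complexity of autoregressive reasoning: Chain-of-thought vs.\
end-to-end.
arXiv:2604.12013, 2026.

\bibitem{joshi2025}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and
N.~Srebro.
A theory of learning with autoregressive chain of thought.
In \emph{Conference on Learning Theory (COLT)}, 2025.

\bibitem{magen2026}
R.~Magen, N.~Joshi, and G.~Vardi.
The surprising expressivity of a single neuron with autoregressive
chain-of-thought.
arXiv:2610.17283, 2026.

\end{thebibliography}
\end{document}
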